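# Stable Networks on Persistence Barcodes for Every Finite Wasserstein Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to feed a barcode to a neural network is to sum finitely many functionals, called structure elements, over its points. Hofer, Kwitt and Niethammer proved that such a layer is stable for the 1-Wasserstein distance if its elements are Lipschitz, and that no nontrivial layer is stable for the $p$-Wasserstein distance with $p>1$. We determine what can be achieved by the network as a whole. For every $n$ and every finite $p\ge1$, we construct one layer of $4n+1$ Lipschitz elements that loses neither expressiveness nor stability. Every $L$-Lipschitz function of barcodes with at most $n$ points in a fixed window is computed *exactly* by a network on this layer, and this network is $L$-Lipschitz on *all* finite barcodes. Any continuous vectorization with this property needs at least $4n-2$ coordinates, whereas $2n$ suffice if stability is not required. The range of exponents is optimal as well: a network of any finite width that is uniformly continuous for the bottleneck distance is constant.

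**Keywords:** Topological data analysis, persistent homology, Wasserstein stability, sum pooling, universal representation

## 1. Introduction

Persistent homology describes a data object by a barcode, a finite multiset of birth-death pairs. Typically, a barcode has a few long bars that carry the signal and an uncontrolled number of short bars caused by noise. A predictor should be able to use the long bars freely, and it should remain stable however many other bars are present. Stability here means Lipschitz continuity with respect to a Wasserstein distance $\mathrm w_p$.

Hofer et al. (2019) study input layers $\mathcal V(\mathcal D)=\sum_{x\in\mathcal D}s(x)$, where the $N$ coordinates of $s$ vanish on the diagonal. Their main stability result (Theorem 12) states that $\mathcal V$ is $\mathrm w_1$-stable if $s$ is Lipschitz. For $p>1$, they obtain continuity under a growth condition (Theorem 13) and show that stability is impossible. They leave open how $N$ should be chosen.

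A prediction, however, has the form $\rho\circ\mathcal V$ with a nonlinear readout $\rho$, and the readout can restore stability. For instance, the sum of the $p$-th powers of the lifetimes is not $\mathrm w_p$-stable for $p>1$, but its $p$-th root is. We ask which functions can be computed stably in this way, and with how many elements.

**Contributions.** Let $N(n,p)$ be the least width of a layer on which every Lipschitz function of barcodes with at most $n$ points in the unit window extends to a network with the same Lipschitz constant on all barcodes. We prove that

$$4n-2\;\le\;N(n,p)\;\le\;4n+1\qquad\text{for all } n\ge1,\ 1\le p<\infty$$

(Theorems 8 and 9). The stability guarantee thus passes from additive functions and $p=1$ to arbitrary Lipschitz functions of $n$ bars and every finite $p$. There is no approximation error, no loss in the constant, and no bound on the size of the inputs on which stability holds. For $p=\infty$, we strengthen the known obstruction from the layer itself to all readouts: only constant networks are uniformly continuous (Theorem 10).

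**Organization.** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 contains the construction and the three theorems. Section 5 derives consequences for learning, and Section 6 discusses limitations. One analytic lemma is proved in Appendix A.

## 2. Background

**Barcodes.** Let $\Omega=\{(b,d)\in\mathbb R^2:d>b\}$ and let $\Delta$ be the diagonal. We write $\mathbb D$ for the set of finite multisets over $\Omega$, and $\uplus$ for their union. Sums over barcodes count multiplicities, and $f(\mathcal D)=\sum_{x\in\mathcal D}f(x)$ for a function $f$ on $\Omega$. Points on $\Delta$ are discarded whenever they arise. The *window* is $T=\{(b,d):0\le b<d\le1\}$, and $\mathbb D_n$ denotes the barcodes with at most $n$ points, all in $T$. Other bounded windows are covered by translating and rescaling.

Fix $q\in[1,\infty]$ and write $\|\cdot\|=\|\cdot\|_q$. We use the coordinates

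$$u(b,d)=\tfrac12(b+d),\qquad h(b,d)=2^{1/q-1}(d-b).$$

Both are linear and 1-Lipschitz. The *height* $h(x)$ is the distance from $x\in\Omega$ to $\Delta$. The vector $\nu=2^{-1/q}(-1,1)$ satisfies $\|\nu\|=h(\nu)=1$.

**Distances.** A matching pairs some points of $\mathcal D$ bijectively with some points of $\mathcal E$. A pair $(x,y)$ costs $\|x-y\|$, and an unpaired point $x$ is sent to $x-h(x)\nu\in\Delta$ at cost $h(x)$. The distance $\mathrm w_p(\mathcal D,\mathcal E)$ is the least $\ell_p$-norm of the vector of costs. For $p=\infty$, this is the bottleneck distance.

For $p<\infty$, we need the following duality. Given $\mathcal E,\mathcal E'\in\mathbb D$, there are numbers $(\alpha_x)_{x\in\mathcal E}$ and $(\beta_y)_{y\in\mathcal E'}$ with

$$\alpha_x\ge-h(x)^p,\quad \beta_y\le h(y)^p,\quad \beta_y-\alpha_x\le\|x-y\|^p,\quad \sum_y\beta_y-\sum_x\alpha_x=\mathrm w_p(\mathcal E,\mathcal E')^p. \tag{1}$$

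Indeed, give the pair $(x,y)$ the weight $h(x)^p+h(y)^p-\|x-y\|^p$. By Egerváry's theorem (Schrijver, 2003, Chapter 17), there are $a_x,b_y\ge0$ such that $a_x+b_y$ is at least this weight and $\sum a_x+\sum b_y$ is the maximum weight of a matching. Set $\alpha_x=a_x-h(x)^p$ and $\beta_y=h(y)^p-b_y$.

**Definition 1 (Layer, network)** *A* structure element *is a continuous function $\Omega\cup\Delta\to\mathbb R$ that vanishes on $\Delta$. Elements $s=(s_1,\dots,s_N)$ define the* layer *$\mathcal V(\mathcal D)=\sum_{x\in\mathcal D}s(x)$ of* width *$N$. A* network *is a map $\rho\circ\mathcal V$ with a continuous* readout *$\rho:\mathbb R^N\to\mathbb R$.*

**Definition 2 (Lossless layer)** *A layer $\mathcal V$ is* $(n,p)$-lossless *if, for all $L\ge0$, every $L$-Lipschitz function $f:(\mathbb D_n,\mathrm w_p)\to\mathbb R$ is the restriction of a network $\rho\circ\mathcal V$ that is $L$-Lipschitz on $(\mathbb D,\mathrm w_p)$.*

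## 3. Related work

**Additive representations.** The obstruction for $p>1$ goes back to Reininghaus et al. (2015). Divol and Lacombe (2021) characterize the additive representations that are $\mathrm w_p$-continuous, and Skraba and Turner (2020) study their Lipschitz stability in Banach spaces. Divol and Polonik (2019) obtain Lipschitz and Hölder bounds when total persistence is controlled. These results measure the output of the layer in a norm, so they remain subject to the obstruction.

**Other vectorizations.** Persistence landscapes are bottleneck stable (Bubenik, 2015). For a suitable ground metric, they give 1-Lipschitz injections into $L^p$ (Bubenik, 2026). Barcodes with at most $n$ points embed bi-Lipschitzly into Hilbert space, with distortion necessarily growing in $n$ (Bate and Garcia Pulido, 2024), but not into a finite-dimensional one (Carrière and Bauer, 2019).

The closest construction to ours is that of Di Fabio and Ferri (2015). They map bars to complex numbers, send the diagonal to zero, and retain the first coefficients of the polynomial with these roots. Up to Newton's identities, our layer is such a vector together with the total persistence. What we add is a choice of the complex map for which the layer is provably lossless.

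**Learning with sets.** Sum pooling represents all continuous functions of multisets of bounded size in a compact domain (Zaheer et al., 2017; Amir et al., 2023). Wagstaff et al. (2022) and Syed et al. (2026) give lower bounds on the width. Like the former, we use the Borsuk–Ulam theorem. The representation theorems rest on injectivity and do not control the network on larger inputs.

Yao et al. (2026) prove approximation results across all input sizes. Hong et al. (2026) preserve Lipschitz bounds in approximation, for a metric attached to the feature map. For probability measures, Fornasier et al. (2022) prove that functions of finitely many integrals are dense in Wasserstein Sobolev spaces, and Cosso and Martini (2023) construct smooth approximations with the same Lipschitz constant. We know of no earlier result that combines exact representation at finite width with global $\mathrm w_p$-stability.

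## 4. Lossless vectorizations of barcodes

**Motivation.** A stable network cannot separate barcodes with the same feature vector. One may therefore travel through $\mathbb D$ and jump, free of charge, between any two such barcodes. For the layer to be lossless, these jumps must never shorten a route between two members of $\mathbb D_n$. Injectivity on $\mathbb D_n$ is not enough, since a route may create many auxiliary bars and jump arbitrarily often.

A shortest route between members of $\mathbb D_n$ needs at most $2n$ bars. We show that a route on which $2n+1$ bars simultaneously reach height $\tau$ pays a penalty of order $\tau^p$. Our layer is designed so that the total effect of its jumps on the higher bars is exponentially small in $1/\tau$.

### 4.1. Construction

Fix $n\ge1$ and $1\le p<\infty$, and put $m=2n$.

**Definition 3 (Power sum layer)** *Let $z(x)=\exp(-1/h(x)+\mathrm i\,u(x))$ on $\Omega$ and $z=0$ on $\Delta$. Define*

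$$\mathcal P(\mathcal D)=\sum_{x\in\mathcal D}\big(h(x)^p,\;z(x),\;z(x)^2,\dots,z(x)^m\big)\in\mathbb R\times\mathbb C^m=\mathbb R^{4n+1}.$$

**Definition 4 (Chains, broken paths)** *A* chain *from $\mathcal E$ to $\mathcal E'$ is a sequence of steps $(\mathcal D_j,\mathcal D_j')_{j=1}^k$ in $\mathbb D$ with $\mathcal D_1=\mathcal E$, $\mathcal D_k'=\mathcal E'$ and $\mathcal P(\mathcal D_j')=\mathcal P(\mathcal D_{j+1})$. Its length is $\sum_j\mathrm w_p(\mathcal D_j,\mathcal D_j')$. Let $\mathrm d(\mathcal E,\mathcal E')$ be the infimum of these lengths.*

*A* broken path *$(\mathcal D_t)_{t\in[a,b]}$ is given by a partition of $[a,b]$ into finitely many intervals. In the interior of each, $\mathcal D_t=\{x_j(t)\}$ for finitely many affine maps $x_j$ with values in $\Omega$. At each break, the two one-sided limits have the same image under $\mathcal P$. The barcodes $\mathcal D_a,\mathcal D_b$ are the limits at the ends. The* speed *is $(\sum_j\|\dot x_j\|^p)^{1/p}$.*

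The function $\mathrm d$ is the usual quotient pseudometric. It satisfies $\mathrm d\le\mathrm w_p$ and vanishes on pairs with the same image under $\mathcal P$.

**Lemma 5** *We have $\mathrm d(\mathcal D,\mathcal E)\to0$ uniformly as $\mathcal P(\mathcal E)-\mathcal P(\mathcal D)\to0$.*

**Proof** By Newton's identities, there are $m$ complex numbers whose first $m$ power sums are the complex coordinates of $\mathcal P(\mathcal E)-\mathcal P(\mathcal D)$. They are the roots of a monic polynomial whose other coefficients tend to zero, so they tend to zero too. As $z$ maps $\Omega$ onto the punctured unit disc, the nonzero roots are the values of $z$ on a barcode $\mathcal A$ with at most $m$ points, whose heights tend to zero.

Now $\mathcal P(\mathcal D\uplus\mathcal A)$ and $\mathcal P(\mathcal E)$ differ only in the first coordinate, by an amount tending to zero. Consider $m+1$ points of equal height with $u=2\pi j/(m+1)$, $0\le j\le m$. They contribute nothing to the complex coordinates. Adding them, at the appropriate height, to the barcode with the smaller first coordinate makes the two images equal. The $\mathrm w_p$-cost of both additions tends to zero. ■

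### 4.2. Stability for finite exponents

Let $\ell(\mathcal D)$ be the $(m+1)$-th largest height in $\mathcal D$, or zero if $|\mathcal D|\le m$. The next lemma says that a test function supported above this height hardly notices the breaks of a path. Its bound does not depend on the number of points or breaks. We write $\psi_t=\psi(t,\cdot)$.

**Lemma 6** *For $\theta\in(0,1)$, there are $c,\tau_0>0$, depending only on $n,p,q,\theta$, such that the following holds for $0<\tau\le\tau_0$. Let $(\mathcal D_t)$ be a broken path on $[a,b]\subset[0,1]$ with speed at most $1$, $\mathrm w_p(\mathcal D_t,\emptyset)\le1$ and $\ell(\mathcal D_t)\le\tau$. Let $\psi$ be smooth on $[a,b]\times\Omega$ and $2\pi$-periodic in $u$. Suppose that*

$$\tau^{p+3}\le h(x)\le2\quad\text{and}\quad\ell(\mathcal D_t)\le\theta h(x)$$

*whenever $(t,x)\in\operatorname{supp}\psi$ and $t$ is not a break. Then*

$$\Big|\psi_b(\mathcal D_b)-\psi_a(\mathcal D_a)-\int_a^b\sum_j\big(\partial_t\psi(t,x_j)+\nabla\psi(t,x_j)\cdot\dot x_j\big)\,dt\Big|\le e^{-c/\tau}\|\psi\|_{C^3}.$$

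The proof is given in Appendix A.

**Proposition 7 (No shortcuts)** *There is $R=R(n,p,q)\in(0,1/4]$ such that $\mathrm d(\mathcal E,\mathcal E')=\mathrm w_p(\mathcal E,\mathcal E')$ whenever $\mathcal E$ and $\mathcal E'$ each have at most $n$ points, all of norm at most $R/(3n)$.*

The proof uses Hopf–Lax potentials, a standard tool in the dynamic formulation of optimal transport (Benamou and Brenier, 2000; Villani, 2009). We truncate them so that, near the diagonal, they involve only the first coordinate of $\mathcal P$.

**Proof** Put $w=\mathrm w_p(\mathcal E,\mathcal E')\le2R/3$, and suppose that some chain from $\mathcal E$ to $\mathcal E'$ has length $\Lambda<w$.

*Step 1: A broken path.* At both ends of the chain, insert a detour that creates $m+1$ points and removes them again. Choose their heights so small that the length, still called $\Lambda$, remains below $w$. Delete all steps of length zero, and interpolate the others linearly along optimal matchings.

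The distance to $\emptyset$ is determined by the first coordinate of $\mathcal P$, so jumps do not change it. It therefore never exceeds $R/3+\Lambda\le R$. Let $\tau$ be the supremum of $\ell$ over the interpolated barcodes. Then $0<\tau\le R$. All asymptotic notation below refers to $\tau\to0$, with bounds depending only on $n,p,q$. By decreasing $R$, we may assume that $\tau$ is as small as needed.

Set $t_0=\tau^{p+1}$ and traverse the steps at constant speed during $I=[t_0,1-t_0]$. This gives a broken path from $\mathcal E$ to $\mathcal E'$ with speed at most $1$ and

$$\int_I\sum_j\|\dot x_j\|^p\,dt=\Lambda^p(1-2t_0)^{1-p}=\Lambda^p+o(\tau^p). \tag{2}$$

Define

$$\kappa(t)=t^{1-p}+(1-t)^{1-p},\qquad \mu=\sup_{t\in I}\kappa(t)\ell(\mathcal D_t)^p,\qquad\eta=\frac1{8n+2},\qquad\lambda=(1+\eta)\mu.$$

Since $\kappa\ge2$, we have $\mu\ge2\tau^p$. Choose an interior time $t_*$, not a break, with $\kappa(t_*)\ell(\mathcal D_{t_*})^p\ge(1-\eta)\mu$.

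*Step 2: Two potentials.* Call a function $\Phi$ on $(0,1)\times\Omega$ *admissible* if

$$\Phi(t',y')-\Phi(t,y)\le(t'-t)^{1-p}\|y'-y\|^p\qquad\text{for }t<t'.$$

This inequality is preserved by minima, maxima, addition of constants and, on the domain where it is defined, convolution with a probability density. A smooth admissible function satisfies

$$\partial_t\Phi+\nabla\Phi\cdot v\le\|v\|^p\qquad\text{for all }v\in\mathbb R^2. \tag{3}$$

By convexity, for $A,B\ge0$ and $s,t>0$,

$$(s+t)^{1-p}(A+B)^p\le s^{1-p}A^p+t^{1-p}B^p. \tag{4}$$

Hence $t^{1-p}e(y)^p$ and $-(1-t)^{1-p}e(y)^p$ are admissible for every nonnegative 1-Lipschitz function $e$.

Take $\alpha,\beta$ from Eq. (1). For $x\in\mathcal E$, let $e_x(y)$ be the distance from $y$ to $x+2\pi\mathbb Z(1,1)$. Put

$$H^0=t^{1-p}h^p,\qquad H^1=-(1-t)^{1-p}h^p,\qquad\varphi=\min\Big\{H^0,\ \min_{x\in\mathcal E}\big(\alpha_x+t^{1-p}e_x^p\big)\Big\}.$$

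Since $h(x)\le e_x(y)+h(y)$ and $\alpha_x\ge-h(x)^p$, Eq. (4) gives $H^1\le\varphi\le H^0$. Moreover, $e_x(y)=\|x-y\|$ for $y\in\mathcal E'$, because both points have norm at most $1$. Eq. (1) thus yields

$$\varphi(t,x)\le\alpha_x\quad(x\in\mathcal E),\qquad\varphi(t,y)\ge\beta_y\quad(y\in\mathcal E'). \tag{5}$$

The truncated potentials

$$\Phi^0=\min\{\varphi+\lambda,H^0\},\qquad\Phi^1=\max\{\varphi-\lambda,H^1\}$$

are admissible, are periodic in $u$, and lie between $H^1$ and $H^0$. As $H^0-H^1=\kappa h^p$, we have

$$\Phi^k=H^k\quad\text{where }h\le g(t):=(\lambda/\kappa(t))^{1/p},\qquad k=0,1, \tag{6}$$

and, everywhere,

$$\Phi^0-\Phi^1=\min\{\lambda,H^0-\varphi\}+\min\{\lambda,\varphi-H^1\}\ge\min\{\lambda,\kappa h^p\}. \tag{7}$$

*Step 3: Integration along the path.* Let $(\Phi,H,[a,b])$ be either $(\Phi^0,H^0,[t_0,t_*])$ or $(\Phi^1,H^1,[t_*,1-t_0])$. We claim that

$$\Phi_b(\mathcal D_b)-\Phi_a(\mathcal D_a)\le\int_a^b\sum_j\|\dot x_j\|^p\,dt+o(\tau^p). \tag{8}$$

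On $I'=[t_0/2,1-t_0/2]$, we have $g\ge\tau^{p+2}/2$ and $|(\log g)'|\le2/t_0$. Consider the region $I'\times\{\tau^{p+3}/2\le h\le3\}$, on which the functions $e_x$ are uniformly bounded. There is $K=K(p,q)>0$ such that, on this region, both the Lipschitz constant of $\Phi$ and the $C^2$-norm of $H$ are at most $\tau^{-K}$.

Put $\sigma=\tau^{K+p+4}$, and let $J$ be a standard mollifier supported in $\{|t|\le\sigma,\|x\|\le\sigma\}$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Extend $\Phi-H$ by zero to $h\le0$, and define

$$\psi=\chi(h)\cdot\big((\Phi-H)*J\big)\quad\text{on }[a,b]\times\Omega.$$

Let $\theta=(1+\eta)^{-1/(2p)}$. For $|t'-t|\le\sigma$, the bounds on $g$ give $g(t')-\sigma\ge(1-o(1))g(t)\ge\theta g(t)$. By Eq. (6), $\psi$ is therefore supported in the closed set

$$M=\{(t,x):h(x)\ge\theta g(t)\}.$$

The definition of $\mu$ gives $\ell(\mathcal D_t)\le\theta^2g(t)$. Thus $\psi$ meets the support conditions of Lemma 6, and at each time at most $m$ points of the path lie in $M$. Since $|\Phi-H|\le\kappa h^p$, we also have $\|\psi\|_{C^3}\le\tau^{-O(1)}$. The error in Lemma 6 is consequently $o(\tau^p)$.

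The function $t\mapsto H_t(\mathcal D_t)$ is continuous and piecewise $C^1$, because it depends only on $t$ and the first coordinate of $\mathcal P(\mathcal D_t)$. For $\Psi=H+\psi$, it follows that

$$\Psi_b(\mathcal D_b)-\Psi_a(\mathcal D_a)=\int_a^b\sum_j\big(\partial_t\Psi(t,x_j)+\nabla\Psi(t,x_j)\cdot\dot x_j\big)\,dt+o(\tau^p).$$

Outside $M$, we have $\Psi=H=\Phi$ locally, and Eq. (3) holds exactly. At points of the path in $M$, we have $h<1$ and hence

$$\Psi=\Phi*J+(H-H*J).$$

The first term satisfies Eq. (3) and differs from $\Phi$ by $O(\sigma\tau^{-K})$. The second term and its first derivatives are $O(\sigma\tau^{-K})$. These errors are $o(\tau^p)$ and affect at most $m$ points at a time, each moving at speed at most $1$. This proves Eq. (8).

*Step 4: Counting points.* Add the two instances of Eq. (8) and use Eq. (2). By Eq. (7), every point of $\mathcal D_{t_*}$ contributes a nonnegative amount to $\Phi^0-\Phi^1$, and each of the $2n+1$ highest contributes at least $(1-\eta)\mu$. Therefore,

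$$\begin{aligned}
\Lambda^p+o(\tau^p)&\ge\Phi^1_{1-t_0}(\mathcal E')-\Phi^0_{t_0}(\mathcal E)+(\Phi^0-\Phi^1)_{t_*}(\mathcal D_{t_*})\\
&\ge w^p-2n\lambda+(2n+1)(1-\eta)\mu&&\text{(by Eqs. (1) and (5))}\\
&=w^p+\mu/2&&\text{(by the choice of }\eta)\\
&\ge w^p+\tau^p.
\end{aligned}$$

For sufficiently small $R$, this contradicts $\Lambda<w$. ■

To obtain the final layer, put $\gamma=R/(6n)$. Let $\Pi$ clip both coordinates of a point to $[0,1]$ and then multiply them by $\gamma$. We apply $\Pi$ to barcodes pointwise.

**Theorem 8 (Lossless $\mathrm w_p$ stability)** *For every $n\ge1$ and $1\le p<\infty$, the layer $\mathcal V=\mathcal P\circ\Pi$ consists of $4n+1$ bounded Lipschitz structure elements and is $(n,p)$-lossless.*

**Proof** The map $\Pi$ is $\gamma$-Lipschitz, sends $\Delta$ into $\Delta$, and has image in the ball of radius $R/(3n)$. The functions $h^p$ and $z^j$ are bounded and Lipschitz on bounded subsets of $\Omega\cup\Delta$. This proves the assertion about the elements.

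Moreover, $\mathrm w_p(\Pi\mathcal D,\Pi\mathcal E)\le\gamma\,\mathrm w_p(\mathcal D,\mathcal E)$, with equality on $\mathbb D_n$, where $\Pi$ is a dilation. By Proposition 7,

$$\mathrm d(\Pi\mathcal D,\Pi\mathcal E)\le\gamma\,\mathrm w_p(\mathcal D,\mathcal E)\quad\text{on }\mathbb D,\quad\text{with equality on }\mathbb D_n. \tag{9}$$

Given an $L$-Lipschitz function $f$ on $\mathbb D_n$, apply the extension formula of McShane (1934):

$$F(\mathcal B)=\inf_{\mathcal E\in\mathbb D_n}\Big(f(\mathcal E)+\frac L\gamma\,\mathrm d(\Pi\mathcal E,\mathcal B)\Big),\qquad\mathcal B\in\mathbb D.$$

The equality in Eq. (9) gives $F\circ\Pi=f$ on $\mathbb D_n$. By the triangle inequality, $F$ is then finite everywhere and $(L/\gamma)$-Lipschitz for $\mathrm d$. The inequality in Eq. (9) shows that $F\circ\Pi$ is $L$-Lipschitz on $(\mathbb D,\mathrm w_p)$.

Finally, Lemma 5 gives $F=\rho\circ\mathcal P$ with $\rho$ uniformly continuous on $\mathcal P(\mathbb D)$. Extend $\rho$ continuously to the closure of this set, and then to $\mathbb R^{4n+1}$ by Tietze's theorem. We obtain $F\circ\Pi=\rho\circ\mathcal V$. ■

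### 4.3. The necessary width

**Theorem 9 (Lower bound)** *For $1\le p<\infty$, every $(n,p)$-lossless layer has width $N\ge4n-2$. The same bound holds if arbitrary $\mathrm w_p$-continuous maps $\mathcal V:\mathbb D\to\mathbb R^N$ and arbitrary readouts are allowed in Definition 2.*

**Proof** Suppose $N\le4n-3$ and put $k=2n-1$. For small $a>0$, choose points $y_1,\dots,y_k$ of height $a$, at mutual distances at least $10a$, such that every point of $\Omega$ within $2a$ of some $y_j$ lies in $T$. Put $r=a/4$ and let $0<\varepsilon\le r$.

The set $\{v\in(\mathbb R^2)^k:\max_j\|v_j\|=\varepsilon\}$ is a centrally symmetric sphere of dimension $4n-3$. By the Borsuk–Ulam theorem, it contains a $v$ such that

$$\mathcal V(\mathcal D)=\mathcal V(\mathcal D'),\qquad\text{where }\mathcal D=\{y_j-v_j\}_j,\quad\mathcal D'=\{y_j+v_j\}_j.$$

Relabel so that $\|v_k\|=\varepsilon$, and write $\varepsilon_j=h(v_j)$. Split $\{1,\dots,k-1\}$ into sets $A,B$ of size $n-1$ with $\sum_A\varepsilon_j\le\sum_B\varepsilon_j$. Define two members of $\mathbb D_n$ by

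$$\begin{aligned}
\mathcal E&=\{y_k-(1+r/\varepsilon)v_k\}\uplus\{y_j-v_j+(a+\varepsilon_j)\nu:j\in A\},\\
\mathcal E'&=\{y_k+(1+r/\varepsilon)v_k\}\uplus\{y_j+v_j+(a-\varepsilon_j)\nu:j\in B\}.
\end{aligned}$$

Put $W=r^p+(2n-2)a^p$. Matching equal indices shows that both $\mathrm w_p(\mathcal E,\mathcal D)^p$ and $\mathrm w_p(\mathcal D',\mathcal E')^p$ are at most

$$r^p+\sum_{j\in A}(a+\varepsilon_j)^p+\sum_{j\in B}(a-\varepsilon_j)^p\le W+O(\varepsilon^2).$$

In $\mathcal E$ and $\mathcal E'$, points with different indices are at least $6a$ apart and have heights at most $2a$. An optimal matching does not pair them. The two points with index $k$ are at distance $2(r+\varepsilon)\le a$ and their heights sum to $2a$, so pairing them is optimal. All other points have height exactly $2a$. Hence

$$\big(\tfrac12\mathrm w_p(\mathcal E,\mathcal E')\big)^p=(r+\varepsilon)^p+(2n-2)a^p\ge W+pr^{p-1}\varepsilon.$$

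For small $\varepsilon$, we get $\mathrm w_p(\mathcal E,\mathcal D)+\mathrm w_p(\mathcal D',\mathcal E')<\mathrm w_p(\mathcal E,\mathcal E')$. A 1-Lipschitz map $\rho\circ\mathcal V$ takes the same value at $\mathcal D$ and $\mathcal D'$, so it cannot agree with $f=\mathrm w_p(\mathcal E,\cdot)$ at both $\mathcal E$ and $\mathcal E'$. ■

For comparison, the first $n$ power sums of $z$ are continuous and injective on the compact space $\mathbb D_n$. Thus $2n$ real elements represent every continuous function on $\mathbb D_n$ if stability is not required, and the Borsuk–Ulam theorem rules out fewer. Up to an additive constant, *stability doubles the necessary width*.

### 4.4. The bottleneck distance

**Theorem 10 (No bottleneck stability)** *Let $\mathcal V$ be a layer of finite width $N$, and let $\rho:\mathbb R^N\to\mathbb R$ be any function. If $F=\rho\circ\mathcal V$ is uniformly continuous on $(\mathbb D,\mathrm w_\infty)$, then $F$ is constant.*

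**Proof** Call $t\ge0$ *invisible* if $F(\mathcal D\uplus\{x\})=F(\mathcal D)$ for all $\mathcal D$ and all $x\in\Omega$ with $h(x)\le t$. Zero is invisible. It suffices to show that the supremum $t_*$ of the invisible numbers is infinite. Suppose it is finite. By continuity, it is itself invisible.

Let $G_t\subset\mathbb R^N$ be the additive group generated by $s(\{0\le h\le t\})$. This generating set is path connected and contains zero, so $G_t$ is path connected. A path connected subgroup of a Lie group is a connected Lie subgroup (Yamabe, 1950). Hence $G_t$ is a linear subspace. These subspaces increase with $t$ and have dimension at most $N$, so they are constant on some interval $(t_*,t_1]$.

Let $h(x)\le t_1$ and $0<\varepsilon<t_1-t_*$. Then $s(x)\in G_{t_*+\varepsilon}$. In other words, $s(x)+\mathcal V(\mathcal A)=\mathcal V(\mathcal B)$ for two barcodes $\mathcal A,\mathcal B$ with all heights at most $t_*+\varepsilon$. For every $\mathcal D$, this gives

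$$F(\mathcal D\uplus\{x\}\uplus\mathcal A)=F(\mathcal D\uplus\mathcal B).$$

Lower all points of $\mathcal A$ and $\mathcal B$ to height at most $t_*$. This has bottleneck cost at most $\varepsilon$, after which these points can be removed without changing $F$. If $\omega$ is the modulus of continuity of $F$, we obtain $|F(\mathcal D\uplus\{x\})-F(\mathcal D)|\le2\omega(\varepsilon)$. Letting $\varepsilon\to0$ shows that $t_1$ is invisible, a contradiction. ■

## 5. Consequences for learning

**Barcodes with many points.** Global stability turns exactness on $\mathbb D_n$ into an error bound for inputs of every size.

**Corollary 11** *Let $p<\infty$ and let $f$ be $L$-Lipschitz on $(\mathbb D,\mathrm w_p)$. There is an $L$-Lipschitz network $F$ on the layer of Theorem 8 such that every barcode $\mathcal D$ in $T$, with heights $h_1\ge h_2\ge\cdots$, satisfies*

$$|F(\mathcal D)-f(\mathcal D)|\le2L\Big(\sum_{j>n}h_j^p\Big)^{1/p}.$$

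*If $\sum_jh_j^k\le M^k$ for some $0<k<p$, the error is at most $2LMn^{1/p-1/k}$.*

**Proof** Apply Theorem 8 to $f|_{\mathbb D_n}$, and compare $\mathcal D$ with its $n$ highest points, where $F$ and $f$ agree. For the last claim, use $h_j^p\le(Mn^{-1/k})^{p-k}h_j^k$ for $j>n$. ■

**Bottleneck stability under a size bound.** The obstruction of Theorem 10 disappears under any bound on the input size, and the width need not depend on that bound.

**Corollary 12** *For all $M\ge n$ and $\varepsilon>0$, there is a layer of width $4n+1$ on which every $L$-Lipschitz function on $(\mathbb D_n,\mathrm w_\infty)$ extends to a network that is $(1+\varepsilon)L$-Lipschitz for $\mathrm w_\infty$ on barcodes with at most $M$ points.*

**Proof** On these barcodes, $\mathrm w_\infty\le\mathrm w_p\le(2M)^{1/p}\mathrm w_\infty$. Apply Theorem 8 with $(2M)^{1/p}\le1+\varepsilon$. ■

## 6. Discussion

**Stability and width.** For finite $p$, the instability of a sum of structure elements does not limit which functions of $n$ bars a network can compute stably. About four elements per relevant bar are necessary and sufficient. Replacing sum pooling by any other continuous vectorization saves at most three coordinates. Our layer does not depend on the target function, and it stays lossless when trainable elements are appended.

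**Limitations.** These are representation theorems, and we make no claim about training. The factor $e^{-1/h}$ is numerically ill-conditioned, and the readout is defined by an infimum. For $n\ge2$, no layer of Lipschitz elements allows the readout always to be Lipschitz in the Euclidean norm. Indeed, by the argument of Amir et al. (2023), $\mathcal V(\{x+v,x-v\})-\mathcal V(\{x,x\})=o(\|v\|)$ at any point $x$ where $s$ is differentiable.

**Open problems.** We do not know the exact value of $N(n,p)$ between $4n-2$ and $4n+1$. It would also be useful to know whether Gaussian or rational elements can form a lossless layer, and whether a stable readout can be evaluated efficiently.

## Appendix A. Proof of Lemma 6

We approximate $\psi_t(\mathcal D_t)$, together with its time derivative, by a function of $t$ and $\mathcal P(\mathcal D_t)$. Such a function has no jumps. It is built from a regularized logarithmic potential, a device familiar from Girko's (1984) method in random matrix theory. Constants $C$ depend only on $n,p,q,\theta$.

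**The two potentials.** Use the coordinate $\xi(x)=-1/h(x)+\mathrm i\,u(x)$ on the cylinder $\mathbb C/2\pi\mathrm i\mathbb Z$. In this coordinate, $\psi_t$ is smooth and supported in

$$\Sigma=\{-\tau^{-p-3}\le\operatorname{Re}\xi\le-1/2\}.$$

Let $\mathcal L$ be the Laplacian in $\xi$. The derivatives of $h=-1/\operatorname{Re}\xi$ are bounded on $\Sigma$, independently of $\tau$. Hence $|\mathcal L\psi|+|\mathcal L\partial_t\psi|\le C\|\psi\|_{C^3}$.

Between breaks, put $\xi_j=\xi(x_j(t))$ and $a_j=e^{\xi_j-\xi}=z(x_j)e^{-\xi}$. As a function of $\xi$, $\log|1-a_j|$ has distributional Laplacian $2\pi$ times the unit mass at $\xi_j$. Therefore,

$$G_0(t):=\psi_t(\mathcal D_t)=\frac1{2\pi}\int_\Sigma U_0\,\mathcal L\psi,\qquad U_0=\sum_j\log|1-a_j|,$$

where the integral is with respect to area. Between breaks, we may differentiate under the integral, since the logarithmic kernel has a locally integrable weak gradient.

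Consider the algebra $\mathbb C[X]/(X^{m+1})$, with the norms $|\cdot|_1$ and $|\cdot|_2$ of the coefficient vector. The first is submultiplicative. For an element $Q$, let $Q(1)$ be the sum of its $m+1$ coefficients. Set

$$\varepsilon=e^{-(1-\theta)/(2\tau)},\qquad\delta=\varepsilon^{1/4},\qquad\Gamma(Q)=\tfrac12\log\big(|Q(1)|^2+\delta^2|Q|_2^2\big).$$

We may assume $\varepsilon\le1/4$. The function $\Gamma$ is the logarithm of a Euclidean norm lying between $\delta|\cdot|_2$ and $C|\cdot|_2$. Thus, for $Q\ne0$,

$$\|D\Gamma(Q)\|\le\frac C{\delta|Q|_1},\qquad\|D^2\Gamma(Q)\|\le\frac C{\delta^2|Q|_1^2}. \tag{10}$$

Now take $Q=\prod_j(1-a_jX)$ in this algebra, and define

$$U=\Gamma(Q),\qquad G(t)=\frac1{2\pi}\int_\Sigma U\,\mathcal L\psi.$$

The constant coefficient of $Q$ is $1$. By Newton's identities, the others are polynomials in $e^{-\xi}$ and the coordinates of $\mathcal P(\mathcal D_t)$. Hence $G$ is continuous across breaks and piecewise $C^1$.

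**A pointwise estimate.** Fix $(t,\xi)\in\operatorname{supp}\psi$, with $t$ in the interior of a piece and $\xi\ne\xi_j$ for all $j$. Write $h_\xi=-1/\operatorname{Re}\xi$ and $h_j=h(x_j)\le1$. Call $j$ *low* if $h_j\le\min\{\tau,\theta h_\xi\}$, and *high* otherwise. By hypothesis, at most $m$ indices are high. We keep this partition fixed when differentiating at $t$.

The speed bound gives $|\dot a_j|\le2h_j^{-2}|a_j|$. For low $j$, we have $|a_j|\le e^{-(1-\theta)/h_j}$. For sufficiently small $\tau_0$, it follows that

$$\sum_{j\text{ low}}(|a_j|+|\dot a_j|)\le\sum_{j\text{ low}}3h_j^{-2}e^{-(1-\theta)/h_j}\le\varepsilon\sum_jh_j^p\le\varepsilon. \tag{11}$$

In particular, the low indices contribute at most $C\varepsilon$ to $|U_0|$ and $|\partial_tU_0|$. For high $j$, we have $|\dot a_j|\le S|a_j|$, where $S=2(\theta\tau^{p+3})^{-2}\ge1$.

Write $Q=AB$, where $A$ collects the high factors and $B$ the low ones. The polynomial $A$ has degree at most $m$, so it is not truncated. Jensen's formula gives

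$$|A|_1\ge\max_{|X|=1}|A(X)|\ge\prod_{j\text{ high}}\max\{1,|a_j|\}\ge2^{-m}\prod_{j\text{ high}}(1+|a_j|).$$

By the product rule, $|\dot A|_1\le CS|A|_1$. Eq. (11) gives $|B-1|_1\le2\varepsilon$ and $|\dot B|_1\le2\varepsilon$. Consequently,

$$|Q-A|_1\le2\varepsilon|A|_1,\qquad|\dot Q-\dot A|_1\le CS\varepsilon|A|_1.$$

Every element of the segment from $A$ to $Q$ has norm at least $|A|_1/2$. Eq. (10) therefore yields

$$|\Gamma(Q)-\Gamma(A)|+|\partial_t(\Gamma(Q)-\Gamma(A))|\le CS\varepsilon\delta^{-2}. \tag{12}$$

It remains to compare $\Gamma(A)$ with $\log|A(1)|$, which is the high part of $U_0$. Let $Y$ be the maximum of $1$ and the ratios $(1+|a_j|)/|1-a_j|$ over high $j$. Then $Z=|A|_2/|A(1)|$ satisfies $Z\le Y^m$ and $|\partial_t\log Z|\le CSY$, and

$$\Gamma(A)-\log|A(1)|=\tfrac12\log(1+\delta^2Z^2).$$

For $v\ge0$, both $\log(1+v^2)$ and $v^2/(1+v^2)$ are at most $Cv^{1/(2m)}$. The last display and its time derivative are thus bounded by $CS\delta^{1/(2m)}Y^{3/2}$. Together with Eqs. (11) and (12), this gives

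$$|U-U_0|+|\partial_t(U-U_0)|\le CS\varepsilon^{1/(8m)}Y^{3/2}. \tag{13}$$

**Integration.** At a fixed time, the high indices belong to the $m$ highest points, whatever $\xi$ is. Each ratio $(1+|a_j|)/|1-a_j|$ is at most $C(1+\operatorname{dist}(\xi,\xi_j)^{-1})$, with the distance taken on the cylinder. Since $3/2<2$, the integral of its $3/2$-th power over $\Sigma$ is at most $C\tau^{-p-3}$. Eq. (13) gives

$$|G-G_0|+|G'-G_0'|\le E:=CS\tau^{-p-3}\varepsilon^{1/(8m)}\|\psi\|_{C^3}$$

between breaks. The bound on $|G-G_0|$ extends to $a$ and $b$ by continuity. As $G(b)-G(a)=\int_a^bG'$, we conclude that

$$\Big|G_0(b)-G_0(a)-\int_a^bG_0'\Big|\le3E.$$

The left-hand side is the quantity in the lemma. Finally, $3E\le e^{-c/\tau}\|\psi\|_{C^3}$ for $c=(1-\theta)/(32m)$ and sufficiently small $\tau_0$. ■
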